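# Directional derivatives of every order of the optimal solution function without constant rank or strong stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute directional derivatives of arbitrary order of a local optimal solution of a parametric nonlinear program with non-unique Lagrange multipliers. To each order $k$ we attach a linear program over curves of multipliers and a minimax quadratic program $Q_k$. Suppose that the data are $C^{2k}$ and the constraints satisfy an error bound, which is weaker than the Mangasarian–Fromovitz condition. Then the $k$-th derivative solves $Q_k$ whenever it exists. Moreover, the solution has an expansion of order $k$ about which the objective grows quadratically if and only if $Q_1,\dots,Q_k$ have quadratic growth. The strong second-order condition implies this criterion and makes the programs convex. Adding the Mangasarian–Fromovitz and constant rank conditions reduces each step to a quadratic program. Finally, for analytic data with the error bound and uniform quadratic growth, the solution is a power series in $t^{1/2^\ell}$, where $t$ is the path parameter and $\ell$ is at most the dimension of the multiplier set. This bound is attained.

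**Keywords:** parametric programming, sensitivity analysis, higher-order directional derivatives, quadratic growth

**AMS subject classifications.** 90C31, 90C30, 49J52

## 1. Introduction

This paper concerns the family of nonlinear programs

$$(P_x):\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad h(x,y)=0,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and the smooth maps $f,g,h$ take values in $\mathbb R,\mathbb R^p,\mathbb R^q$. We ask for the one-sided Taylor coefficients of a local optimal solution, and of its value, as $x$ moves along a ray or a polynomial path. Such coefficients enter optimality conditions for bilevel programs. General accounts are given by Fiacco [7], Bonnans and Shapiro [3], and Pacaud [15].

The first-order theory is well developed. Shapiro [19] obtained the first derivative of the solution from a minimax quadratic problem. Gauvin and Janin [8] and Auslender and Cominetti [2] worked under directional constraint qualifications, and leading terms of order $t^{1/2}$ are treated in [3]. Kojima [12] proved strong stability under the Mangasarian–Fromovitz constraint qualification (MFCQ) and the strong second-order sufficient condition (SSOSC). In that setting Dempe [6] described the derivative by a quadratic program. Ralph and Dempe [16] made this program explicit under the constant rank constraint qualification (CRCQ).

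For non-unique multipliers, the results on higher derivatives of the solution known to us assume MFCQ, SSOSC and CRCQ together, so that the solution is piecewise smooth. See Liu [13], Liu, Xu and Zhang [14], and also Khatana and Panda [11] for parabolic derivatives. The closest work is Khatana and Panda [10]. Their Theorem 5.1 describes the second derivative by a quadratic program, for convex problems with $C^3$ data satisfying all three conditions. In another direction, Puiseux expansions of solutions of perturbed programs were studied by Coulomb, Filar and Szczechla [5].

We extend the theorem of [10] to every order. We remove convexity, CRCQ and SSOSC, and replace MFCQ by an error bound. Under that error bound, the results are as follows.

- For $C^{2k}$ data, the $k$-th derivative solves an explicit program $Q_k$ whenever it exists. Quadratic growth of $Q_1,\dots,Q_k$ is necessary and sufficient for an expansion of order $k$ with quadratic growth (Theorem 5.1). This criterion follows from SSOSC, but it can hold when SSOSC fails for every multiplier.
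- Under MFCQ, SSOSC and CRCQ, one quadratic program and $C^{2k-1}$ data suffice for $k\ge2$ (Theorem 5.2). The case $k=2$ is the theorem of [10], with two necessary corrections.
- For analytic data with uniform quadratic growth, the derivatives may fail to exist. They all exist after the substitution $t=\tau^{2^\ell}$, with $\ell$ at most the dimension of the multiplier set, and the same programs compute them (Theorem 5.3).

Without CRCQ, our second-order formula needs $C^4$ data, one derivative more than [10], and $Q_2$ minimizes a maximum of quadratics. Examples 5.2 and 5.3 show why both changes are needed.

Section 2 contains the assumptions and tools. Section 3 defines the programs and identifies $Q_k$ as a limit of rescaled problems. Section 4 shows that the required multiplier curves exist. Section 5 proves the main results and gives the examples.

## 2. Preliminaries

Fix $\bar x$, a local minimizer $\bar y$ of $P_{\bar x}$, and a polynomial path $x(t)$ with $x(0)=\bar x$. The main case is $x(t)=\bar x+td_x$. We write $f(t,y)$ for $f(x(t),y)$, and similarly for $g$ and $h$. All limits in $t$ are taken as $t\downarrow0$.

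**Notations**

- $|\cdot|$ is the Euclidean norm, and gradients are row vectors.
- $[t^j]\varphi$ is the $j$-th Taylor coefficient of $\varphi$ at $t=0$.
- $\Omega_t$ is the feasible set of $P_{x(t)}$, and $\nu:=\sum_i\max\{g_i,0\}+\sum_i|h_i|$.
- For $\lambda=(u,v)$, $L(t,y,\lambda):=f+u^Tg+v^Th$ and $H(\lambda):=\nabla^2_{yy}L(0,\bar y,\lambda)$.
- $U:=\{\lambda:\nabla_yL(0,\bar y,\lambda)=0,\ u\ge0,\ u^Tg(0,\bar y)=0\}$ is the multiplier set.

**Assumptions**

Each result lists the assumptions that it uses.

- **(A1$_j$)** $f,g,h$ are $C^j$ near $(\bar x,\bar y)$.
- **(A2)** MFCQ: the gradients $\nabla_yh_i(0,\bar y)$ are linearly independent, and some $w$ in their common kernel has $\nabla_yg_i(0,\bar y)w<0$ for all active $i$.
- **(A3)** SSOSC: for every $\lambda\in U$, $H(\lambda)$ is positive definite on
$$\{w:\ \nabla_yh(0,\bar y)w=0,\ \ \nabla_yg_i(0,\bar y)w=0\text{ whenever }u_i>0\}.$$
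- **(A4)** CRCQ: for each set $W$ of active indices, the family $(\nabla_yg_i)_{i\in W},(\nabla_yh_i)_{i\le q}$ has constant rank near $(\bar x,\bar y)$.
- **(EB)** For some $\kappa>0$, $\operatorname{dist}(y,\Omega_t)\le\kappa\,\nu(t,y)$ for all $(t,y)$ near $(0,\bar y)$ with $t\ge0$.

A *solution path* is a map $y(t)\to\bar y$ such that, for small $t>0$, $y(t)$ minimizes $f(t,\cdot)$ on $\Omega_t\cap N$. Here $N$ is a fixed closed ball about $\bar y$. Two solution paths eventually lie in each other's balls, so the value $\phi(t):=f(t,y(t))$ does not depend on the path for small $t$. If

$$y(t)=Y_k(t)+o(t^k),\qquad Y_k(t):=\bar y+t\eta_1+\dots+t^k\eta_k,\tag{1}$$

we call $\eta_k$ the *$k$-th order directional derivative*. Along a ray, $\eta_1=y'(\bar x;d_x)$ and $\eta_2=y''(\bar x;d_x)$ in the normalization of [10].

We use the following known results.

**Theorem 2.1.**

*(i) (Robinson [17].) A1$_1$ and A2 imply EB.*

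*(ii) (Kojima [12]; Liu [13], Ralph and Dempe [16].) Under A1$_2$, A2 and A3, there is a neighborhood of $\bar y$ in which $P_x$ has exactly one KKT point for each $x$ near $\bar x$. If A4 also holds, this point is a locally Lipschitz function of $x$.*

*(iii) (van den Dries [20].) Let a bounded function on $(0,\varepsilon)$ be defined by a first-order formula in polynomials and analytic functions restricted to compact boxes. Then for small $t$ it is a convergent power series in $t^{1/M}$, for some integer $M\ge1$.*

Under A2, equality constraints can be eliminated by the implicit function theorem. It is therefore enough to know (ii) for inequalities.

Assume EB and fix $\rho>\kappa|\nabla_yf(0,\bar y)|$. Put

$$B:=[0,\rho]^p\times[-\rho,\rho]^q,\qquad F(t,y):=f(t,y)+\rho\,\nu(t,y)=\max_{\lambda\in B}L(t,y,\lambda).$$

Near $(0,\bar y)$, the Lipschitz constant of $f$ in $y$ is less than $\rho/\kappa$. This gives the usual exact penalty estimate (cf. Clarke [4]). There is $\gamma>0$ such that, for $(t,y)$ near $(0,\bar y)$, a point $\hat y\in\Omega_t$ nearest to $y$ satisfies

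$$f(t,\hat y)+\gamma|y-\hat y|\le F(t,y).\tag{2}$$

In particular $\bar y$ locally minimizes $F(0,\cdot)$, and the optimality condition for this maximum function gives $U\cap B\ne\emptyset$. Under A2 the set $U$ is bounded, and we then also take $\rho>\max_U\|\lambda\|_\infty$.

Part (i) of the next lemma is the basic fact of Jeroslow's asymptotic linear programming [9].

**Lemma 2.1.** *Let $Z_t$ be defined by finitely many linear inequalities whose coefficients are rational functions of $t$. Let $Z$, the limit set, consist of all limits of sequences $z_l\in Z_{t_l}$ with $t_l\downarrow0$.*

*(i) If $Z_t\ne\emptyset$ for arbitrarily small $t>0$, there is a rational function $z(t)$ that lies in $Z_t$ for all small $t>0$. The same holds for the solution sets of a linear program with such coefficients.*

*(ii) For each $z\in Z$ there is a rational $z(t)\in Z_t$ with $z(t)=z+O(t)$. The set $Z$ is closed and convex.*

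*(iii) If $z+\sigma\hat z\in Z$ for all $\sigma\ge0$, there is $\varepsilon>0$ such that $\operatorname{dist}_\infty(z+\sigma\hat z,Z_t)\le1$ for all small $t>0$ and all $\sigma\in[0,\varepsilon/t]$.*

*Proof.* (i) A nonempty polyhedron contains a point obtained by solving a nonsingular square subsystem as equations, with the other variables set to zero. One subsystem serves for arbitrarily small $t$. By Cramer's rule its solution is rational in $t$. This solution is feasible for all small $t$, since a rational function has constant sign for small $t>0$. For a linear program, apply this to its primal-dual optimality system.

(ii) Apply (i) to the linear program that computes $\operatorname{dist}_\infty(z,Z_t)$. Its value is rational and tends to zero along a sequence, so it is $O(t)$. Convexity of $Z$ follows, and $Z$ is closed because it is an outer limit.

(iii) Maximize $\sigma$ subject to $0\le\sigma\le1/t$, $z'\in Z_t$ and $\|z'-z-\sigma\hat z\|_\infty\le1$. The value is rational by (i) and tends to infinity by (ii). Hence it is at least $\varepsilon/t$. The feasible values of $\sigma$ form an interval containing $0$. □

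## 3. Higher order properties of the objective function

A *multiplier curve* is a map $\lambda(t)$, analytic at $0$, with $\lambda(t)\in B$ for small $t\ge0$.

We define the programs recursively, starting from $Y_0:=\bar y$ and $\phi_0:=f(0,\bar y)$. Write $\Phi_j(t):=\sum_{i\le j}\phi_it^i$. Assume A1$_{2k}$, and suppose that $\eta_1,\dots,\eta_{k-1}$ and $\phi_0,\dots,\phi_{2k-2}$ have been found. Let $\mathcal A_k$ be the set of multiplier curves such that

$$\nabla_yL(t,Y_{k-1}(t),\lambda(t))=O(t^k),\qquad L(t,Y_{k-1}(t),\lambda(t))=\Phi_{2k-2}(t)+O(t^{2k-1}).$$

The first program of order $k$ is

$$(LP_k):\qquad \phi_{2k-1}:=\max_{\lambda(\cdot)\in\mathcal A_k}\ [t^{2k-1}]\,L(t,Y_{k-1}(t),\lambda(t)).$$

Let $\mathcal S_k$ be its solution set. The *triple* of a curve in $\mathcal S_k$ is $(\lambda(0),r,s)$, where

$$r:=[t^k]\,\nabla_yL(t,Y_{k-1}(t),\lambda(t)),\qquad s:=[t^{2k}]\,L(t,Y_{k-1}(t),\lambda(t)).$$

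Let $D^k$ be the set of these triples. For $z=(\lambda,r,s)$, put

$$\Gamma_z(w):=s+rw+\tfrac12w^TH(\lambda)w,$$

which is affine in $z$. The second program of order $k$ is

$$(Q_k):\qquad \phi_{2k}:=\min_{w\in\mathbb R^m}\psi_k(w),\qquad \psi_k(w):=\sup_{z\in D^k}\Gamma_z(w).$$

We call $(\eta_1,\dots,\eta_k)$ *admissible* if, for each $j\le k$, $LP_j$ is solvable and $\eta_j$ solves $Q_j$ with finite value. The empty tuple is admissible.

Every curve in $\mathcal A_k$ starts in $U$. Under A2 the bounds involving $\rho$ are therefore inactive, and the programs do not depend on $\rho$. In that case, along a ray, $LP_1$ is the usual linear program over $U$ and $Q_1$ is Shapiro's problem [19].

Only the Taylor coefficients of $\lambda(\cdot)$ up to degree $2k$ enter these programs, and a truncated multiplier curve is again a multiplier curve. So we may work with polynomials of degree at most $2k$. Since $L$ is affine in $\lambda$, each of $\mathcal A_k$ and $\mathcal S_k$ is then a set $\mathcal M$ of the following kind.

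**Lemma 3.1.** *Let $\mathcal M\ne\emptyset$ be the set of polynomial multiplier curves of degree at most $2k$ whose coefficients satisfy a given finite system of linear equations. Its closure is a polyhedron, which can be found by solving $O(k(p+q)^2)$ linear programs.*

*Proof.* Write $B=\{\lambda:\chi_i(\lambda)\ge0,\ i\le2(p+q)\}$ with $\chi_i$ affine. For integers $j_i\in[0,2k+1]$, let $\mathcal P$ be the polyhedron defined by the given equations and by

$$[t^j]\chi_i(\lambda(t))=0\quad(j<j_i),\qquad [t^{j_i}]\chi_i(\lambda(t))\ge0.$$

Start with all $j_i=0$, so that $\mathcal M\subseteq\mathcal P$. If $j_i\le2k$ and $[t^{j_i}]\chi_i(\lambda(t))$ vanishes on $\mathcal P$, increase $j_i$ by one. Each such test is a linear program, and the inclusion $\mathcal M\subseteq\mathcal P$ persists.

When no increase is possible, averaging gives a point of $\mathcal P$ at which all inequalities with $j_i\le2k$ are strict. Such points are dense in $\mathcal P$, and they belong to $\mathcal M$. □

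For fixed $\lambda$, let $\beta(t,\lambda)$ be the Taylor polynomial of degree $2k$ of $L(t,Y_{k-1}(t),\lambda)$. Let $a(t,\lambda)$ be the Taylor polynomial of degree $k$ of $\nabla_yL(t,Y_{k-1}(t),\lambda)$. When $LP_k$ is solvable, define the polytopes

$$D^k_t:=\Big\{\big(\lambda,\ t^{-k}a(t,\lambda),\ t^{-2k}(\beta(t,\lambda)-\Phi_{2k-1}(t))\big):\ \lambda\in B\Big\}.$$

Lemma 2.1 applies to this family.

**Lemma 3.2.** *Assume A1$_{2k}$. If $LP_k$ is solvable, then $D^k$ is a polyhedron and is the limit set of $D^k_t$. Moreover, $LP_k$ is solvable whenever it is feasible and bounded above.*

*Proof.* A curve in $\mathcal S_k$ gives points of $D^k_t$ that converge to its triple. Conversely, each point of the limit set is the limit of a rational $z(t)\in D^k_t$. The first component of $z(t)$ is bounded and rational, hence analytic at $0$. It is a curve in $\mathcal S_k$ with the given triple.

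Thus $D^k$ is closed. It is an affine image of a set $\mathcal M$ as in Lemma 3.1, so it equals the image of the closure of $\mathcal M$. Hence it is a polyhedron.

Repeat the argument with $\mathcal A_k$, $\Phi_{2k-2}$ and $t^{2k-1}$ in place of $\mathcal S_k$, $\Phi_{2k-1}$ and $t^{2k}$. It shows that the objective values of $LP_k$ form a projection of a polyhedron, hence a closed set. □

Consequently $\phi_{2k-1}$ and $\psi_k$ can be computed over the closures of $\mathcal A_k$ and $\mathcal S_k$, each obtained from Lemma 3.1.

Write $D^k$ as the convex hull of finitely many points $z^i$ plus the cone generated by finitely many directions. As $B$ is bounded, these directions have the form $(0,\hat r^j,\hat s^j)$. Therefore

$$\psi_k=\max_i\Gamma_{z^i}\ \text{ on }\ K_k:=\{w:\hat s^j+\hat r^jw\le0\ \ \forall j\},\qquad \psi_k=+\infty\ \text{ off }K_k.\tag{3}$$

Let $\lambda\in B$, and let $z$ be the corresponding point of $D_t^k$. Taylor's formula gives

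$$t^{-2k}\big(L(t,Y_{k-1}(t)+t^kw,\lambda)-\Phi_{2k-1}(t)\big)=\Gamma_z(w)+o(1)(1+|w|^2),\tag{4}$$

where $o(1)\to0$ as $(t,t^kw)\to0$, uniformly in $\lambda\in B$. The maximum of the left side over $B$ is

$$\Psi^k_t(w):=t^{-2k}\big(F(t,Y_{k-1}(t)+t^kw)-\Phi_{2k-1}(t)\big).$$

The next theorem is a higher-order, parametric counterpart of Rockafellar's theorem on second-order epi-derivatives [18].

**Theorem 3.1.** *Suppose that A1$_{2k}$ and EB hold, $(\eta_1,\dots,\eta_{k-1})$ is admissible, and $LP_k$ is solvable.*

*(i) If $t_l\downarrow0$ and $w_l\to w$, then $\liminf\Psi^k_{t_l}(w_l)\ge\psi_k(w)$.*

*(ii) For each $w\in K_k$ there are $w_t\to w$ with $Y_{k-1}(t)+t^kw_t\in\Omega_t$ and $\Psi^k_t(w_t)\to\psi_k(w)$.*

*Proof.* (i) Given $z\in D^k$, take $z(t)\in D^k_t$ tending to $z$. By (4), the lower limit is at least $\Gamma_z(w)$.

(ii) Fix one such $z$ and $z(t)$, and fix $\varepsilon\in(0,1]$. For $z'=(\lambda',r',s')$ put $G(z'):=\Gamma_{z'}(w)-\varepsilon|r'|$. We claim that

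$$\limsup_{t\downarrow0}\ \max_{D^k_t}G\le\psi_k(w).$$

Otherwise there are $\delta>0$, $t_l\downarrow0$ and $z_l\in D^k_{t_l}$ with $G(z_l)\ge\psi_k(w)+\delta$. A cluster point of $z_l$ would lie in $D^k$, which is impossible. So $|z_l|\to\infty$, and along a subsequence

$$z_l/|z_l|\to\hat z=(0,\hat r,\hat s)\ne0,\qquad \hat s+\hat rw\ge\varepsilon|\hat r|.$$

For $\sigma\ge0$ and large $l$, the point $z(t_l)+\sigma(z_l-z(t_l))/|z_l|$ lies in $D^k_{t_l}$. Hence $z+\sigma\hat z\in D^k$. Since $\psi_k(w)<\infty$, we get $\hat s+\hat rw\le0$. This forces $\hat r=0$ and then $\hat s=0$, a contradiction.

By the bilinear minimax theorem,

$$\max_{D^k_t}G=\min_{|\xi|\le\varepsilon}\ \max_{z'\in D^k_t}\big(\Gamma_{z'}(w)+r'\xi\big).$$

Let $\xi_t$ attain the minimum. We have $\Gamma_{z'}(w+\xi_t)\le\Gamma_{z'}(w)+r'\xi_t+C\varepsilon$, with $C$ independent of $t$, $z'$ and $\varepsilon$. So (4) gives

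$$\limsup_{t\downarrow 0}\Psi^k_t(w+\xi_t)\le\psi_k(w)+C\varepsilon.$$

Letting $\varepsilon$ tend to zero slowly with $t$, we obtain $w'_t\to w$ with $\limsup\Psi^k_t(w'_t)\le\psi_k(w)$.

It remains to restore feasibility. Let $Y_{k-1}(t)+t^kw_t$ be a point of $\Omega_t$ nearest to $Y_{k-1}(t)+t^kw'_t$, and put $\Delta_t:=|w_t-w'_t|$. By EB, $t^k\Delta_t\to0$. By (2),

$$\Psi^k_t(w_t)+\gamma t^{-k}\Delta_t\le\Psi^k_t(w'_t).$$

Formula (4) at $z(t)$ gives $\Psi^k_t(w_t)\ge-C(1+\Delta_t^2)$. Hence $\gamma\Delta_t\le C't^k+C(t^k\Delta_t)\Delta_t$, and so $\Delta_t\to0$. Thus $w_t\to w$ and $\limsup\Psi^k_t(w_t)\le\psi_k(w)$. Part (i) completes the proof. □

## 4. Properties of Lagrange multipliers

Put $S_k:=\{\lambda(0):\lambda(\cdot)\in\mathcal S_k\}$. This is a projection of $D^k$, hence a polytope contained in $U$. We first relate two consecutive orders.

**Lemma 4.1.** *Suppose that A1$_{2k+2}$ holds and $(\eta_1,\dots,\eta_k)$ is admissible. Then $\mathcal A_{k+1}$ consists of the curves in $\mathcal S_k$ whose triple $z$ satisfies $\nabla\Gamma_z(\eta_k)=0$ and $\Gamma_z(\eta_k)=\phi_{2k}$. In particular $S_{k+1}\subseteq S_k$.*

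*Proof.* Along any multiplier curve, with the arguments $t$ and $\lambda(t)$ omitted,

$$\begin{aligned}\nabla_yL(Y_k)&=\nabla_yL(Y_{k-1})+t^k\eta_k^TH(\lambda(0))+O(t^{k+1}),\\ L(Y_k)&=L(Y_{k-1})+t^k\nabla_yL(Y_{k-1})\eta_k+\tfrac12t^{2k}\eta_k^TH(\lambda(0))\eta_k+O(t^{2k+1}).\end{aligned}$$

The first expression is $O(t^{k+1})$ exactly when $\nabla_yL(Y_{k-1})=O(t^k)$ and $r+\eta_k^TH(\lambda(0))=0$. In that case, the second equals $\Phi_{2k}+O(t^{2k+1})$ exactly when $L(Y_{k-1})=\Phi_{2k-1}+O(t^{2k})$ and $\Gamma_z(\eta_k)=\phi_{2k}$. □

The next result shows that an admissible tuple always leads to well-defined programs of the next order. No second-order condition is needed.

**Theorem 4.1.** *Suppose that A1$_{2k}$ and EB hold and $(\eta_1,\dots,\eta_{k-1})$ is admissible. Then $LP_k$ is solvable and $K_k\ne\emptyset$.*

*Proof. Step 1: $LP_k$ is feasible.* For $k=1$, take a constant curve in $U\cap B$.

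For $k\ge2$, the point $\eta:=\eta_{k-1}$ minimizes the function (3) of order $k-1$. Its constraints are linear, so there are convex weights $\alpha_i$ on the active quadratics and weights $\mu_j\ge0$ on the active constraints with

$$\sum_i\alpha_i\nabla\Gamma_{z^i}(\eta)+\sum_j\mu_j\hat r^j=0.$$

The point $z=\sum_i\alpha_iz^i+\sum_j\mu_j(0,\hat r^j,\hat s^j)$ lies in $D^{k-1}$. It satisfies $\nabla\Gamma_z(\eta)=0$ and $\Gamma_z(\eta)=\phi_{2k-2}$. By Lemma 4.1, $\mathcal A_k\ne\emptyset$.

*Step 2: $LP_k$ is bounded.* We construct $\tilde y(t)$ with

$$\tilde y(t)=Y_{k-1}(t)+O(t^k),\qquad F(t,\tilde y(t))\le\Phi_{2k-2}(t)+Ct^{2k-1}.\tag{5}$$

For $k=1$, take $\tilde y=\bar y$. For $k\ge2$, consider

$$Z_t:=\big\{(w,\sigma):\ s+rw+\tfrac12\eta^TH(\lambda)\eta\le\sigma\quad\forall(\lambda,r,s)\in D^{k-1}_t\big\}.$$

Only the vertices of $B$ need to be used here, so Lemma 2.1 applies. By Theorem 3.1(ii) and (4), both of order $k-1$, the point $(\eta,\phi_{2k-2})$ belongs to the limit set. Hence there is $(w(t),\sigma(t))\in Z_t$ equal to $(\eta,\phi_{2k-2})+O(t)$.

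Since the data are $C^{2k}$, the error in (4) of order $k-1$ is $O(t)$ for bounded $w$. Therefore $\Psi_t^{k-1}(w(t))\le\phi_{2k-2}+O(t)$, and $\tilde y(t):=Y_{k-2}(t)+t^{k-1}w(t)$ satisfies (5).

For $\lambda(\cdot)\in\mathcal A_k$, the gradient $\nabla_yL$ along $Y_{k-1}$ is $O(t^k)$. Thus

$$L(t,Y_{k-1},\lambda(t))=L(t,\tilde y,\lambda(t))+O(t^{2k})\le\Phi_{2k-2}+Ct^{2k-1}+O(t^{2k}).$$

So the objective of $LP_k$ is at most $C$, and Lemma 3.2 gives a solution.

*Step 3: $K_k\ne\emptyset$.* Otherwise, by Farkas' lemma, $(0,0,1)$ is a recession direction of $D^k$. Apply Lemma 2.1(iii) with $\sigma=\varepsilon/t$, and then Lemma 2.1(i). We obtain a rational $(\lambda(t),r(t),s(t))\in D^k_t$ with $r(t)=O(1)$ and $s(t)=\varepsilon/t+O(1)$. This curve $\lambda(\cdot)$ belongs to $\mathcal A_k$ and has objective value $\phi_{2k-1}+\varepsilon$, which is impossible. □

We also need a complementarity property. For a multiplier curve $\lambda(\cdot)=(u(\cdot),v(\cdot))$, let

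$$J_k(\lambda):=\{i:\ [t^j]u_i\ne0\text{ for some }j<k\}.$$

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, let $\lambda(\cdot)\in\mathcal S_k$ and $w\in K_k$. Then $\tilde y(t):=Y_{k-1}(t)+t^kw$ satisfies*

$$h(t,\tilde y)=o(t^k),\qquad g(t,\tilde y)\le o(t^k),\qquad g_i(t,\tilde y)=o(t^k)\quad(i\in J_k(\lambda)).\tag{6}$$

*Proof.* Theorem 3.1(ii) gives points $y_t=\tilde y(t)+o(t^k)$ in $\Omega_t$ with $f(t,y_t)=\Phi_{2k-1}+O(t^{2k})$. Their feasibility yields the first two relations.

By (4), $L(t,y_t,\lambda(t))=\Phi_{2k-1}+O(t^{2k})$ as well. Hence $\sum_iu_i(t)g_i(t,y_t)=O(t^{2k})$. All terms are nonpositive, so each is $O(t^{2k})$. For $i\in J_k(\lambda)$ we have $u_i(t)\ge ct^{k-1}$ with $c>0$, and therefore $g_i(t,y_t)=O(t^{k+1})$. □

## 5. Higher order properties of optimal solution function

We can now prove the main result.

**Theorem 5.1.** *Let $k\ge1$, and suppose that A1$_{2k}$ and EB hold.*

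*(i) If a solution path has the expansion (1), then $\eta_j$ solves $Q_j$ for every $j\le k$, and $\phi(t)=\Phi_{2k}(t)+o(t^{2k})$.*

*(ii) For $\eta_1,\dots,\eta_k\in\mathbb R^m$, the following are equivalent.*

- *(a) The tuple is admissible, and for some $c>0$,*
$$\psi_j(w)\ge\psi_j(\eta_j)+c|w-\eta_j|^2\qquad(w\in\mathbb R^m,\ 1\le j\le k).$$
- *(b) For some $c>0$ and some closed ball $N$ about $\bar y$, uniformly in $y\in\Omega_t\cap N$,*
$$f(t,y)\ge\min_{\Omega_t\cap N}f(t,\cdot)+c|y-Y_k(t)|^2-o(t^{2k}).$$

*In this case solution paths exist, all of them satisfy (1), and the $k$-th order directional derivative is the unique solution of $Q_k$.*

*(iii) If A3 holds, then each $Q_j$, $j\le k$, minimizes a strongly convex function over a nonempty polyhedron, and the successive solutions satisfy (a).*

*Proof.* (i) By induction, assume that $(\eta_1,\dots,\eta_{k-1})$ is admissible. By Theorem 4.1, $LP_k$ is solvable and $K_k\neq\emptyset$. Write $y(t)=Y_{k-1}(t)+t^kw_t^*$, so that $w^*_t\to\eta_k$.

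For $w\in K_k$, take $w_t$ from Theorem 3.1(ii). Optimality of $y(t)$ gives $\Psi^k_t(w^*_t)\le\Psi^k_t(w_t)$. Hence

$$\psi_k(\eta_k)\le\liminf\Psi^k_t(w_t^*)\le\limsup\Psi^k_t(w_t^*)\le\psi_k(w).$$

So $\eta_k$ solves $Q_k$ with finite value. The choice $w=\eta_k$ gives the expansion of $\phi$.

(ii) *(b) implies (a).* By EB, the compact set $\Omega_t\cap N$ is nonempty for small $t$. By (b), its minimizers satisfy (1), so they form a solution path. Every other solution path has the same value, so it also satisfies (1).

By (i), the tuple is admissible and $\phi=\Phi_{2k}+o(t^{2k})$. For $j\le k$ and $w\in K_j$, insert into (b) the feasible points $Y_{j-1}(t)+t^jw_t$ of Theorem 3.1(ii). Subtract $\Phi_{2j-1}(t)$, divide by $t^{2j}$ and let $t\downarrow0$. This gives (a).

*(a) implies (b).* We prove by induction on $k$ that, for some $c_k>0$ and uniformly on some ball $N$ about $\bar y$,

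$$F(t,y)\ge\Phi_{2k}(t)+c_k|y-Y_k(t)|^2-o(t^{2k}).\tag{7}$$

The main step is to find $\delta>0$ such that

$$\Psi^k_t(w)\ge\delta|w|^2\qquad\text{whenever}\quad 0<t\le\delta,\quad|w|\ge1/\delta,\quad t^k|w|\le\delta.\tag{8}$$

If there is no such $\delta$, there are sequences with

$$t_l\downarrow0,\quad|w_l|\to\infty,\quad t_l^kw_l\to0,\quad w_l/|w_l|\to\bar w,\quad\Psi^k_{t_l}(w_l)\le o(|w_l|^2).$$

We have $t_l|w_l|\to0$. For $k=1$ this is immediate. For $k\ge2$ it follows from (7) of order $k-1$, which gives $\Psi^k_{t_l}(w_l)\ge c_{k-1}|w_l|^2-o(t_l^{-2})$.

Let $z=(\lambda,r,s)\in D^k$. Apply (4) at points of $D^k_{t_l}$ tending to $z$, and divide by $|w_l|^2$. This gives $\bar w^TH(\lambda)\bar w\le0$.

Next let $\hat z=(0,\hat r,\hat s)$ be a recession direction of $D^k$. Since $|w_l|=o(1/t_l)$, Lemma 2.1(iii) gives $z_l\in D^k_{t_l}$ with $z_l=z+|w_l|\hat z+O(1)$. Applying (4) at $z_l$ and dividing by $|w_l|^2$ gives

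$$\hat r\bar w\le\tfrac12\max_{\lambda'\in B}\|H(\lambda')\|.$$

The recession directions form a cone, so in fact $\hat r\bar w\le0$.

By (3), it follows that $\eta_k+\sigma\bar w\in K_k$ for all $\sigma\ge0$, and that $\psi_k(\eta_k+\sigma\bar w)\le O(\sigma)$ as $\sigma\to\infty$. This contradicts (a), and (8) is proved.

Choose $R\ge1/\delta$ such that $\delta|w|^2\ge\phi_{2k}+\frac\delta2|w-\eta_k|^2$ for $|w|\ge R$. On the ball $|w|\le R$, Theorem 3.1(i), compactness and (a) give

$$\Psi^k_t(w)\ge\phi_{2k}+c|w-\eta_k|^2-o(1)$$

uniformly. Together with (8), this proves (7) with $c_k=\min\{c,\delta/2\}$ and $N$ of radius $\delta/2$.

Finally, Theorem 3.1(ii) at $w=\eta_k$ gives $\min_{\Omega_t\cap N}f(t,\cdot)\le\Phi_{2k}(t)+o(t^{2k})$. Since $F=f$ on $\Omega_t$, (b) follows from (7).

(iii) Suppose that $(\eta_1,\dots,\eta_{j-1})$ is admissible. By Theorem 4.1, $K_j\ne\emptyset$. Let $\lambda(\cdot)\in\mathcal S_j$ and $w,w'\in K_j$. Subtracting the relations (6) for $w$ and $w'$ gives

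$$\nabla_yh(0,\bar y)(w-w')=0,\qquad\nabla_yg_i(0,\bar y)(w-w')=0\quad\text{if }u_i(0)>0.$$

By A3, $H(\lambda(0))$ is positive definite on the span of $K_j-K_j$. So each of the finitely many quadratics in (3) is strongly convex on $K_j$, and so is their maximum. Thus $Q_j$ has a unique solution, with quadratic growth. Induction on $j$ finishes the proof. □

In particular, under A1$_4$, A2 and A3, the derivative $y''(\bar x;d_x)$ is the unique solution of the convex program $Q_2$. Neither CRCQ nor convexity of $P_x$ is needed.

### 5.1. The constant rank case

Under A4, a single multiplier curve is enough. For $\lambda(\cdot)\in\mathcal S_k$, let $\bar\lambda(\cdot)$ be its Taylor polynomial of degree $k-1$. Put

$$\bar r:=[t^k]\nabla_yL(t,Y_{k-1}(t),\bar\lambda(t)),\qquad I_k:=\{i:\ g_i(t,Y_{k-1}(t))=O(t^k)\}.$$

**Theorem 5.2.** *Let $k\ge2$, suppose that A1$_{2k-1}$ and A2–A4 hold, and let $\eta_1,\dots,\eta_{k-1}$ be given by Theorem 5.1. Then $LP_k$ is solvable. For every $\lambda(\cdot)\in\mathcal S_k$, the $k$-th order directional derivative exists and is the unique solution of*

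$$\begin{aligned}(QP_k):\quad\min_w\ \ &\bar rw+\tfrac12w^TH(\lambda(0))w\\ \text{s.t.}\ \ &[t^k]g_i(t,Y_{k-1}(t))+\nabla_yg_i(0,\bar y)w=0,&&i\in J_k(\lambda),\\ &[t^k]g_i(t,Y_{k-1}(t))+\nabla_yg_i(0,\bar y)w\le0,&&i\in I_k\setminus J_k(\lambda),\\ &[t^k]h(t,Y_{k-1}(t))+\nabla_yh(0,\bar y)w=0.\end{aligned}$$

*Proof.* Replace the data temporarily by their Taylor polynomials of degree $2k-1$ at $(\bar x,\bar y)$. This preserves $U$, A2 and A3, so $\bar y$ remains a local minimizer. It does not change $LP_j$ for $j\le k$, $Q_j$ for $j<k$, or the relations (6). Under A2 we may enlarge $\rho$ freely. Theorem 4.1 and Lemma 4.2 therefore show that $LP_k$ is solvable and that (6) holds for some $w$.

Return to the original data. Since (6) holds for some $w$, we have $h(t,Y_{k-1})=O(t^k)$ and $J_k(\lambda)\subseteq I_k$. Also, for $i\notin I_k$, the first nonzero Taylor coefficient of $g_i(t,Y_{k-1})$ is negative. Hence the feasible set of $QP_k$ is exactly the nonempty set of $w$ satisfying (6).

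By A3, the objective is strongly convex on this set. Let $w^*$ be its unique minimizer, with multiplier vector $\mu$ extended by zero for $i\notin I_k$. Put

$$\tilde y(t):=Y_{k-1}(t)+t^kw^*,\qquad\tilde\lambda(t):=\bar\lambda(t)+t^k\mu.$$

The KKT conditions of $QP_k$ give $\nabla_yL(t,\tilde y,\tilde\lambda)=o(t^k)$ and $\tilde u(t)\ge0$ for small $t$. They also give $g_i(t,\tilde y)=o(t^k)$ for every $i$ with $\tilde u_i\not\equiv0$. Together with (6), this makes $\tilde y(t)$ an exact KKT point of

$$\min_y\ f(x,y)-\alpha^Ty\quad\text{s.t.}\quad g(x,y)\le b,\quad h(x,y)=b',$$

at $x=x(t)$ and some $(\alpha,b,b')=o(t^k)$.

With parameter $(x,\alpha,b,b')$, this problem satisfies A2–A4. A solution path $y(t)$ is its KKT point at $(x(t),0,0,0)$. Theorem 2.1(ii) now gives $y(t)-\tilde y(t)=o(t^k)$. □

For $k=2$, the hypotheses are those of [10, Theorem 5.1] without convexity. With $\bar\lambda(t)=(u,v)+t(d_u,d_v)$, the program $QP_2$ is the one given there, apart from two corrections. First, the quadratic term needs the factor $\frac12$, as the unconstrained objective $\frac12(y-x^2)^2$ shows. Second, $(d_u,d_v)$ cannot be chosen as freely as stated there (Example 5.1). The program $LP_2$ supplies a valid choice.

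### 5.2. Fractional expansions under uniform quadratic growth

Condition (b) of Theorem 5.1 measures growth about a polynomial curve. We now assume growth only about the solution itself.

- **(UG)** There are a solution path $y(t)$, with ball $N$, and $c>0$ such that $f(t,y)\ge\phi(t)+c|y-y(t)|^2$ for all small $t>0$ and all $y\in\Omega_t\cap N$.

**Theorem 5.3.** *Suppose that the data are analytic near $(\bar x,\bar y)$ and that EB and UG hold. Then there is an integer $\ell$ with $0\le\ell\le\dim U$ such that $\tau\mapsto y(\tau^{2^\ell})$ extends analytically to $\tau=0$. For every $k\ge1$, its $k$-th Taylor coefficient is the unique solution of $Q_k$ for the path $x(\tau^{2^\ell})$.*

*Proof.* Shrink $N$ so that the data are analytic near $\{\bar x\}\times N$. Since $y(t)$ is the unique minimizer on $\Omega_t\cap N$, Theorem 2.1(iii) applies. Let $M$ be the least positive integer for which $y(\tau^M)$ is analytic at $0$.

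Pass to the path $x(\tau^M)$, and call its variable $t$ again. The data now depend on $t$ only through $t^M$, and $y(t)=\bar y+\sum_{j\ge1}t^j\eta_j$. Condition UG implies (b) of Theorem 5.1 for every $k$. So $\eta_k$ is the unique solution of $Q_k$.

Let $e_k$ be the greatest common divisor of $M$ and the indices $j\le k$ with $\eta_j\ne0$. Then $e_0=M$, and $e_k=1$ for large $k$ by minimality of $M$. The sets $S_k$ are nonempty, nested and contained in $U$. It is therefore enough to prove that

$$e_k<e_{k-1}\quad\Longrightarrow\quad e_k=e_{k-1}/2\ \text{ and }\ \dim S_{k+1}<\dim S_k.$$

Fix such a $k$, and put $e:=e_{k-1}$ and $\eta:=\eta_k$. Then $\eta\ne0$ and $e\nmid k$. For $\theta>0$, let $\omega:=\theta^2$ if $e\nmid2k$, and $\omega:=1$ if $e\mid2k$.

Define an operator $T$ on convergent power series by multiplying the coefficient of $t^j$ by

$$\theta\ \text{ if }j\equiv k\pmod e,\qquad\omega\ \text{ if }j\equiv2k\pmod e,\qquad1\ \text{ otherwise}.$$

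This operator fixes series in $t^e$ and commutes with multiplication by them. It preserves the order of a series and the sign of its leading coefficient. Hence it preserves inequalities that hold for small $t>0$.

For fixed $\lambda$,

$$L(t,y(t),\lambda)=L(t,Y_{k-1},\lambda)+\nabla_yL(t,Y_{k-1},\lambda)(y-Y_{k-1})+\tfrac12t^{2k}\eta^TH(\lambda)\eta+O(t^{2k+1}).$$

Here $Y_{k-1}$, $L(t,Y_{k-1},\lambda)$ and $\nabla_yL(t,Y_{k-1},\lambda)$ are series in $t^e$. Also $Ty=Y_{k-1}+\theta t^k\eta+O(t^{k+1})$.

Apply $T$ to the inequality $L(t,y(t),\lambda)\le\phi(t)$ at each vertex of $B$, and compare with the same expansion of $L(t,Ty(t),\lambda)$. Taking convex combinations gives, for all $\lambda\in B$ and small $t>0$,

$$L(t,Ty(t),\lambda)+\tfrac12(\omega-\theta^2)t^{2k}\eta^TH(\lambda)\eta\le T\phi(t)+Ct^{2k+1}.\tag{9}$$

By (2), $\max_{\lambda\in B}L(t,Ty(t),\lambda)\ge\phi(t)$. Thus $T\phi-\phi\ge-C't^{j_0}$, where $j_0=2k+1$ if $e\nmid2k$, and $j_0=2k$ if $e\mid2k$.

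The series $T\phi-\phi$ has the same order for all $\theta\ne1$. Unless it vanishes, its leading coefficient changes sign with $\theta-1$. So its order is at least $j_0$. If $e\mid2k$, its coefficient of $t^{2k}$ is zero as well. In both cases

$$T\phi=\phi+O(t^{2k+1})=\Phi_{2k}+O(t^{2k+1}).$$

Insert a curve of $\mathcal S_k$ into (9) and use (4). We obtain

$$\Gamma_z(\theta\eta)+\tfrac12(\omega-\theta^2)\eta^TH(\lambda)\eta\le\phi_{2k}\qquad\big(z=(\lambda,r,s)\in D^k,\ \theta>0\big).\tag{10}$$

Suppose that $e\nmid2k$, or that $\eta^TH(\lambda)\eta$ vanishes on $S_k$. Then (10) gives $\psi_k(2\eta)\le\phi_{2k}$, contradicting uniqueness. Hence $e\mid2k$, so $e_k=e/2$. Also, the affine function $\lambda\mapsto\eta^TH(\lambda)\eta$ is not identically zero on $S_k$.

Now (10) reads

$$s+\theta r\eta+\tfrac12\eta^TH(\lambda)\eta\le\phi_{2k}\qquad(\theta>0).$$

Take a curve in $\mathcal S_{k+1}$, and let $(\lambda,r,s)$ be its triple of order $k$. By Lemma 4.1, equality holds at $\theta=1$, so $r\eta=0$. The same lemma gives $r=-\eta^TH(\lambda)$. Hence $\eta^TH(\lambda)\eta$ vanishes on $S_{k+1}$, and $\dim S_{k+1}<\dim S_k$. □

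### 5.3. Examples

In all the examples, $x(t)=t\in\mathbb R$, $\bar y=0$, and A2 holds.

**Example 5.1 (the choice of $d_u$ matters).** Consider

$$\min_y\ \tfrac12(y-x)^2\quad\text{s.t.}\quad y\le0,\quad y+x^2\le0.$$

All assumptions of [10] hold, $U=\{0\}$, and $y(t)=-t^2$. The multipliers of the first-order quadratic program are the vectors $d_u\ge0$ with $d_{u_1}+d_{u_2}=1$.

The vertex $d_u=(1,0)$ is allowed in [10, Theorem 5.1], but it gives the inconsistent constraints $w=0$ and $1+w\le0$. The objective of $LP_2$ is $d_{u_2}$, so $LP_2$ selects $d_u=(0,1)$. Then $QP_2$ returns the correct value $\eta_2=-1$.

**Example 5.2 (a maximum of quadratics is needed).** With $y=(\xi,\zeta)$, consider

$$\min\ \zeta\quad\text{s.t.}\quad\xi^2\le\zeta,\quad2(\xi-x^2)^2\le\zeta.$$

The problem is convex and satisfies A3, but not A4. We find $K_1=K_2=\{w:w_2=0\}$. On this line $\psi_1(w)=2w_1^2$, so $\eta_1=0$, and

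$$\psi_2(w)=\max\{w_1^2,\ 2(w_1-1)^2\}.$$

Thus $\eta_2=(2-\sqrt2,0)$, although the data have integer coefficients. If a convex quadratic program with rational coefficients has a unique solution, that solution is rational. So no such program gives $\eta_2$.

**Example 5.3 (the smoothness assumption is sharp).** For $k\ge2$, consider

$$\min\ \tfrac12\xi^2+\zeta\quad\text{s.t.}\quad\pm\big(x^k\xi-x^{2k}\sin\log|x|\big)\le\zeta,$$

where the last term is zero at $x=0$. The data are $C^{2k-1}$, the problem is convex, and A3 holds. The solution is $\xi(t)=t^k\sin\log t$, $\zeta(t)=0$. It has no $k$-th order directional derivative.

**Example 5.4 (no multiplier satisfies SSOSC).** This example perturbs a problem of the type studied by Anitescu [1]. For $\xi\in\mathbb R^2$, let $G(\xi)$ be the maximum of the four forms

$$\pm(\xi_1^2-\xi_2^2)-\tfrac12|\xi|^2,\qquad\pm2\xi_1\xi_2-\tfrac12|\xi|^2.$$

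Let $b=(\cos\frac\pi8,\sin\frac\pi8)^T$ and $\mu=(\sqrt2-1)/2$. Then $G(\xi)\ge\mu|\xi|^2$, with equality on the line through $b$.

Minimize $\zeta-2x^2b^T\xi$ subject to the four smooth constraints that express $G(\xi)\le\zeta$. For every multiplier, the Hessian has trace $-2$ on the $\xi$-plane, so the inequality in A3 fails.

The sets $K_1$ and $K_2$ both equal the $\xi$-plane. There $\psi_1=G$, so $\eta_1=0$, and

$$\psi_2(\xi)=G(\xi)-2b^T\xi\ge-1/\mu+\mu|\xi-b/\mu|^2,$$

with equality at $\xi=b/\mu$. So (a) of Theorem 5.1 holds, and $\eta_2=(b/\mu,0)$.

**Example 5.5 (the bound in Theorem 5.3 is attained).** For $\ell\ge1$ and $\xi_0:=1$, consider

$$\min\ \sum_{j=1}^\ell\zeta_j\quad\text{s.t.}\quad\pm(\xi_j^2-x\xi_{j-1})\le\zeta_j,\quad\xi_j\ge0\qquad(1\le j\le\ell).$$

The set $U$ is a product of $\ell$ segments. The solution is $\zeta=0$, $\xi_j(t)=t^{1-2^{-j}}$.

For a feasible point, put $\delta_j:=|\xi_j-\xi_j(t)|$ and $\delta_0:=0$. Then

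$$\zeta_j\ge\tfrac12\delta_j^2+\tfrac12\xi_j(t)\delta_j-t\delta_{j-1}.$$

For small $t$ we have $\xi_j(t)\ge2t$, so $\sum\zeta_j\ge\frac12\sum\delta_j^2$. Near the origin, also $\sum\zeta_j\ge\sum\zeta_j^2$. Thus UG holds, $\dim U=\ell$, and the denominator $2^\ell$ occurs.

## 6. Conclusion

Under an error bound and $C^{2k}$ smoothness, the programs $LP_j$ and $Q_j$, $j\le k$, decide whether a local solution has an expansion of order $k$ with quadratic growth. When it does, they give the first $k$ derivatives of the solution and the first $2k$ derivatives of the value. SSOSC makes the programs convex, and MFCQ with CRCQ then reduces them to quadratic programs, including the corrected second-order program of [10]. For analytic problems with the error bound and uniform quadratic growth, at most $\dim U$ successive square roots of the parameter are needed before the same programs give the entire solution.

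## References

[1] Anitescu, M. (2000). Degenerate nonlinear programming with a quadratic growth condition. *SIAM Journal on Optimization*, 10(4):1116–1135.

[2] Auslender, A. and Cominetti, R. (1990). First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions. *Optimization*, 21(3):351–363.

[3] Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

[4] Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

[5] Coulomb, J.-M., Filar, J. A., and Szczechla, W. (2000). Asymptotic analysis of perturbed mathematical programs. *Journal of Mathematical Analysis and Applications*, 251(1):132–156.

[6] Dempe, S. (1993). Directional differentiability of optimal solutions under Slater's condition. *Mathematical Programming*, 59:49–69.

[7] Fiacco, A. V. (1983). *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press.

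[8] Gauvin, J. and Janin, R. (1988). Directional behaviour of optimal solutions in nonlinear mathematical programming. *Mathematics of Operations Research*, 13(4):629–649.

[9] Jeroslow, R. G. (1973). Asymptotic linear programming. *Operations Research*, 21(5):1128–1141.

[10] Khatana, B. and Panda, G. (2025). Second order directional derivative of optimal solution function in parametric programming problem. Preprint, Optimization Online.

[11] Khatana, B. and Panda, G. (2026). Second-order optimality conditions for bilevel optimization problems using parabolic directional derivatives. Preprint, Optimization Online.

[12] Kojima, M. (1980). Strongly stable stationary solutions in nonlinear programs. In *Analysis and Computation of Fixed Points*, pages 93–138. Academic Press.

[13] Liu, J. (1995). Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections. *SIAM Journal on Control and Optimization*, 33(4):1040–1060.

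[14] Liu, X., Xu, M., and Zhang, L. (2025). Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming. arXiv:2511.02439.

[15] Pacaud, F. (2025). Sensitivity analysis for parametric nonlinear programming: A tutorial. arXiv:2504.15851.

[16] Ralph, D. and Dempe, S. (1995). Directional derivatives of the solution of a parametric nonlinear program. *Mathematical Programming*, 70:159–172.

[17] Robinson, S. M. (1976). Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis*, 13(4):497–513.

[18] Rockafellar, R. T. (1988). First- and second-order epi-differentiability in nonlinear programming. *Transactions of the American Mathematical Society*, 307(1):75–108.

[19] Shapiro, A. (1988). Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. *SIAM Journal on Control and Optimization*, 26(3):628–645.

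[20] van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, 15(2):189–193.
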